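\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cO{\mathcal{O}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Mixed Muon Optimizers: Sharp Generalization Error of Switching and Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MiMuon optimizer tests its momentum matrix at every iteration, and then takes either an orthogonalized step or a momentum SGD step. We ask how much generalization error such a test removes, and how much it creates. For $m\times n$ parameters with $m\geq n$, smooth nonconvex losses, $N$ training examples and $T\geq N$ steps of size $1/T$, we prove that every switching rule has a generalization error of $O\big((1+\bar d)/\sqrt N\big)$. Here $\bar d$ is the expected time average of a charge $q\sqrt{m-\ell}$ paid at each orthogonalized step, where $q$ and $\ell$ count the nonzero singular values below and above a threshold. The bound needs no spectral gap and no algorithmic stability, and we prove that both terms are necessary. For large $N$, the worst-case error is therefore $\Theta(n\sqrt{m/N})$ for Muon, $\Theta(\sqrt{m/N})$ for MiMuon with its singular value gap test, and $\Theta(1/\sqrt N)$ for the Newton--Schulz MiMuon used in practice. In particular, the $O(1/N)$ bound stated for MiMuon does not hold, and the mixture can generalize worse than both of its components. Redrawing the threshold at every iteration restores $O(1/N)$ for the practical version.
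\end{abstract}

\section{Introduction}
Muon~\cite{muon} trains a matrix parameter by replacing every nonzero singular value of the momentum by one. This operation is sensitive to perturbations when some singular values are small~\cite{li}. As a result, the stability arguments for stochastic gradient descent (SGD)~\cite{hardt} and momentum SGD (SGDM)~\cite{sgdm} do not transfer directly. Studies of specific models have also found that spectral updates can generalize worse than gradient descent~\cite{drag,braun}.

Huang, Luo and Chen~\cite{mimuon} proposed to orthogonalize only when it appears safe. Their MiMuon optimizer takes a Muon step if the nonzero singular values of the momentum are at least $\tau$ apart, and an SGDM step otherwise. Their implementation uses a test on the Frobenius norm together with Newton--Schulz iterations. They state a generalization error of $O(1/N)$ at step size $1/T$. Subsequently, Chang et al.~\cite{chang} proved stability bounds for orthogonalized momentum when the update map is Lipschitz on a set containing the momenta of all neighboring runs. Their results cover regularized maps and Gaussian smoothing, and a scalar example shows that their stability argument needs such a condition.

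These works leave the test itself unexamined. A test is a discontinuous function of the data, so two neighboring runs can take different branches and then separate. A union bound over all sequences of branches would cost $\sqrt{T/N}$, which is vacuous after one epoch. Moreover, the gap test can accept a matrix whose smallest singular value is arbitrarily close to zero. We determine the cost of each of these two effects; see Table~\ref{tab:1}.

\begin{table}[ht]
\centering
\caption{Worst-case \textbf{generalization error} for step size $1/T$, $T\geq N$ and large $N$. Here $\kappa$ is the smallest singular value gap along the run.}
\label{tab:1}
\begin{tabular}{lllcc}
\toprule
Algorithm & Test & Orthogonalization & Stated in \cite{mimuon} & This paper\\
\midrule
Muon & none & exact & $O(\frac1{N\kappa^T})$ & $\Theta(n\sqrt{m/N})$\\
MiMuon & norm & exact & -- & $\Theta(n\sqrt{m/N})$\\
MiMuon & gap & exact & $O(1/N)$ & $\Theta(\sqrt{m/N})$\\
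MiMuon & norm & Newton--Schulz & -- & $\Theta(1/\sqrt N)$\\
MiMuon & randomized norm & Newton--Schulz & -- & $O(1/N)$\\
\bottomrule
\end{tabular}
\end{table}

Our upper bound studies the outputs obtainable from a double sample, an idea from~\cite{foster,cmi,sachs}. The closest of these works is Sachs et al.~\cite{sachs}, who cover this set for contractive SGD. Our updates are neither contractive nor continuous, and we instead propagate a penalized Gaussian width through the iterations. The penalty resembles offset complexities~\cite{offset}, and our use of majorizing measures is in the spirit of Maurer's chain rule~\cite{maurer}. Our lower bounds borrow two devices from stochastic convex optimization: randomly labeled packings~\cite{feldman}, and storing the sample in the iterate~\cite{ssk}.

\subsection*{Contributions}
\begin{itemize}
\item[1)] We bound the generalization error of every data-dependent mixture of Muon and SGDM through the singular values observed on the run itself (Theorem~\ref{th:up}). Unlike the bounds in~\cite{mimuon,chang}, ours allows exact, unperturbed orthogonalization with repeated, tiny or zero singular values.
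\item[2)] We prove matching lower bounds for the cost of small singular values (Theorem~\ref{th:weak}) and for the cost of switching (Theorem~\ref{th:switch}). The second gives $2\times2$ problems on which Muon has error $0$, SGDM has error $O(1/N)$, and MiMuon has error $\Omega(1/\sqrt N)$.
\item[3)] We show that one random number per iteration gives practical MiMuon an error of $O(1/N)$ (Theorem~\ref{th:rand}).
\end{itemize}

\section*{Notations}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the spectral norm. By transposition we assume $m\geq n$. The matrices $I_\ell$ and $\diag(x_1,x_2)$ are padded with zeros to size $m\times n$. If $M=U\Sigma V^\top$ is a compact SVD, then $\cO(M)=UV^\top$, with $\cO(0)=0$. We put $\bar N=\min(T,N)$ and $\R_+=[0,\infty)$. The letter $C$ denotes an absolute constant that may change between lines.

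\section{Preliminaries}
\subsection{Problem Setup}
A problem consists of a distribution $\mathcal D$ and a loss $f(W;\xi)\geq0$ with $W\in\R^{m\times n}$. For an i.i.d.\ sample $S=(\xi_1,\dots,\xi_N)$, the population and empirical risks are
\[
F(W)=\E_{\xi\sim\mathcal D}f(W;\xi),\qquad F_S(W)=\frac1N\sum_{i=1}^Nf(W;\xi_i).
\]

\subsection{Definition of Generalization Error}
An algorithm with output $W_T$ has generalization error
\[
\gen=\E[F(W_T)-F_S(W_T)],
\]
where the expectation is over the sample and the randomness of the algorithm.

\subsection{Gaussian Width}
Let $Z$ be a standard Gaussian vector in a Euclidean space. The width of a bounded set $\cK$ is $w(\cK)=\E\sup_{x\in\cK}\langle Z,x\rangle$. We use the following classical results.

\begin{lemma}\label{lem:tools}
(a) (\textbf{Sudakov--Fernique} \cite[Theorem 2.2.3]{adler}) If two Gaussian vectors satisfy $\E X_i=\E Y_i$ and $\E(X_i-X_j)^2\leq\E(Y_i-Y_j)^2$ for all $i,j$, then $\E\max_iX_i\leq\E\max_iY_i$.

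(b) (\textbf{Concentration}) If $V$ is a $\Gamma$-Lipschitz function of $Z$, then $\mathrm{Var}(V)\leq\Gamma^2$ and $\Pr(V\geq\E V+x)\leq e^{-x^2/(2\Gamma^2)}$ for $x\geq0$.

(c) (\textbf{Talagrand's majorizing measure theorem} \cite[Theorems 8.5.3 and 8.6.1]{hdp}) Up to absolute constant factors, $w(\cK)$ equals
\[
\inf\ \sup_{x\in\cK}\sum_{k\geq0}2^{k/2}\dist(x,\cK_k),
\]
where the infimum is over subsets $\cK_k\subseteq\cK$ with $|\cK_0|=1$ and $|\cK_k|\leq2^{2^k}$.
\end{lemma}

\section{Mixed Muon Optimizers}
Algorithm~\ref{alg:1} is MiMuon with its test left unspecified. A \emph{switching rule} may choose $u_t$ as any measurable function of the indices drawn, the examples drawn and an independent random seed. A \emph{test} is a rule of the form $u_t=u(M_t)$, and it \emph{accepts} $M$ if $u(M)=1$.

\begin{algorithm}[ht]
\caption{Mixed Muon with a general switching rule}
\label{alg:1}
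\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta>0$, $\beta\in(0,1]$, $0\leq\lambda\leq1/\eta$, a fixed $W_0$, and $M_0=0$;
\FOR{$t=1,\dots,T$}
\STATE Draw $i_t$ uniformly from $\{1,\dots,N\}$, independently of the past;
\STATE $M_t=\beta\nabla f(W_{t-1};\xi_{i_t})+(1-\beta)M_{t-1}$;
\STATE Choose $u_t\in\{0,1\}$ and set $D_t=u_t\cO(M_t)+(1-u_t)M_t$;
\STATE $W_t=(1-\eta\lambda)W_{t-1}-\eta D_t$;
\ENDFOR
\STATE \textbf{Output:} $W_T$.
\end{algorithmic}
\end{algorithm}

Muon is $u_t\equiv1$ and SGDM is $u_t\equiv0$. The \emph{gap test} of~\cite{mimuon} accepts $M$ when its nonzero singular values are pairwise at least $\tau$ apart. Our results hold with either convention for matrices of rank at most one. The \emph{norm test} accepts $M$ when $\|M\|\geq\tau$.

\emph{Practical MiMuon} uses the norm test and replaces $\cO(M)$ by $U\,p(\Sigma/\|M\|)V^\top$. Here $p$ is the odd polynomial computed by a fixed number of Newton--Schulz iterations. We assume $p>0$ on $(0,1]$ and $p'(0)>p(1)$, as is the case for the classical cubic iteration and the quintic iteration of~\cite{muon}. Let $\Lambda_p=\max_{[-1,1]}|p'|$.

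\begin{definition}
Given $\tau>0$, a singular value is \textbf{weak} if it lies in $(0,\tau)$ and \textbf{strong} if it is at least $\tau$. If $M$ has $q(M)$ weak and $\ell(M)$ strong singular values, its \textbf{charge} is
\[
d(M)=q(M)\sqrt{m-\ell(M)}.
\]
\end{definition}

Always $d(M)\leq n\sqrt m$. Two weak singular values differ by less than $\tau$, so every matrix accepted by the gap test has $d(M)\leq\sqrt m$.

\section{Generalization Analysis}
In this section we state the upper bounds. The following assumptions hold for all $W,W',\xi,\xi'$.

\begin{assumption}[\textbf{Smoothness}]\label{as:1}
$\|\nabla f(W;\xi)-\nabla f(W';\xi)\|\leq L\|W-W'\|$.
\end{assumption}
\begin{assumption}[\textbf{Lipschitzness}]\label{as:2}
$\|\nabla f(W;\xi)\|\leq G$.
\end{assumption}
\begin{assumption}[\textbf{Bounded Noise}]\label{as:3}
$\|\nabla f(W;\xi)-\nabla f(W;\xi')\|\leq\sigma$.
\end{assumption}

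We call such a problem \emph{admissible}. Smoothness is stated for $F$ in~\cite{mimuon}, but the stability proofs there apply it to each $f(\cdot;\xi)$. Assumption~\ref{as:3} always holds with $\sigma=2G$. Every admissible problem satisfies the assumptions of~\cite{mimuon}.

\begin{theorem}\label{th:up}
Run Algorithm~\ref{alg:1} with any switching rule on an admissible problem. For every $\tau>0$, with $\Lambda=\max(1,2/\tau)$,
\begin{equation}\label{eq:main}
|\gen|\leq C\sigma e^{C\Lambda L\eta T}\,\frac{\sqrt{\bar N}}{N}\;\eta\sum_{t=1}^T\Big(1+\Lambda G+\E[u_t\,d(M_t)]\Big).
\end{equation}
For Muon one may take $\Lambda=2/\tau$. For practical MiMuon with threshold $\tau$, the bound holds with $\Lambda=\max(1,\Lambda_p/\tau)$ and without the term $\E[u_td(M_t)]$.
\end{theorem}

\begin{remark}
At $\eta=1/T$, the cost of switching is $O(1/\sqrt N)$ however many decisions the rule makes. The charges are those of the actual run and enter through their average, so a few badly conditioned steps cost little. For Muon, $\tau$ is only a parameter of the analysis, and the choice $\tau=L\eta T$ makes the exponential factor an absolute constant at any step size.
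\end{remark}

\begin{theorem}\label{th:rand}
Draw $\tau_1,\dots,\tau_T$ independently and uniformly from $[\tau,2\tau]$. Consider either practical MiMuon with the test $\|M_t\|\geq\tau_t$, or Algorithm~\ref{alg:1} with the test that all $n$ singular values of $M_t$ are at least $\tau_t$. With the respective $\Lambda\geq1$ of Theorem~\ref{th:up}, every admissible problem satisfies
\begin{equation}\label{eq:rand}
|\gen|\leq\frac{G\sigma}{LN}\Big(e^{\Lambda(1+2G/\tau)L\eta T}-1\Big).
\end{equation}
\end{theorem}

\begin{remark}
This is $O(1/N)$ at $\eta=1/T$. Noisy thresholds are familiar from adaptive data analysis~\cite{dwork}. Here no noise is added to the gradient or the update, and every step is still an orthogonalized step or an SGDM step.
\end{remark}

\section{Lower Bound Analysis}\label{sec:low}
In this section $\eta=1/T$, as in~\cite[Theorem 2]{mimuon}, and $\beta\in(0,1)$, $\lambda=0$, $W_0=0$. The constant $c>0$ depends only on $L,\sigma,\tau>0$, and on $p$ for practical MiMuon. The number $N_0$ may also depend on $G$ and $\beta$. Neither depends on $m,n,N$ or $T$.

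\begin{theorem}\label{th:weak}
Let $q,\ell\geq1$, $q+\ell\leq n$, $m-\ell\geq2$ and $G\geq4\tau\sqrt\ell$. Suppose that a test accepts every matrix whose nonzero singular values consist of $\ell$ values in $[2\tau,3\tau]$ and $q$ weak values. If $\bar N\geq N_0$, there is an admissible problem on which Algorithm~\ref{alg:1} with this test has
\begin{equation}\label{eq:weak}
\gen\geq c\,\frac{\sqrt{\bar N}}N\min\Big\{q\sqrt{m-\ell},\ \sqrt{q\bar N}\Big\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:switch}
Let $n\geq2$, $G\geq5\tau$ and $\bar N\geq N_0$. Each of the following holds on some admissible problem.
\begin{itemize}
\item[(a)] Practical MiMuon has $\gen\geq c\sqrt{\bar N}/N$.
\item[(b)] MiMuon with the gap test has $\gen\geq c\sqrt{\bar N}/N$, while Muon has $\gen=0$ and SGDM has $|\gen|\leq G\sigma(e^L-1)/(LN)$.
\item[(c)] If $G\geq8\max(1,\tau)$, the test that accepts exactly the matrices with no weak singular value has $\gen\geq cG\sqrt{\bar N}/N$.
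\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Fix $G\geq5\tau$, $L,\sigma,\tau,\beta$ and $p$. For $m\geq3$, $n\geq2$ and $T\geq N\geq N_0$, the supremum of $|\gen|$ over admissible problems is
\begin{itemize}
\item $\Theta(1/\sqrt N)$ for practical MiMuon;
\item $\Theta(\min\{1,\sqrt{m/N}\})$ for MiMuon with the gap test;
\item $\Theta(\min\{\sqrt n,\,n\sqrt{m/N}\})$ for Muon, and for exact orthogonalization with the norm test.
\end{itemize}
\end{corollary}

\begin{remark}
Take $q,\ell,G$ as in Theorems~\ref{th:weak} and~\ref{th:switch}(c), and $\bar N\geq\max\{N_0,q(m-\ell)\}$. Over all rules that only orthogonalize matrices of charge at most $q\sqrt{m-\ell}$, the worst-case error is
\[
\Theta\Big(\big(G+q\sqrt{m-\ell}\big)\frac{\sqrt{\bar N}}N\Big),
\]
with constants depending only on $L,\sigma,\tau$. At full rank the charge equals $q\sqrt{q+m-n}$, so the shape of a layer matters. Suppose $G$ is of order $\sqrt n$. A square layer can then orthogonalize about $n^{1/3}$ weak singular values without changing the order of the bound, whereas a $4n\times n$ layer can afford only a bounded number.
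\end{remark}

\begin{remark}
Theorem~\ref{th:switch}(b) rules out the bound $O(1/N)$ of~\cite[Theorem 2]{mimuon} with any constant depending only on $G,L,\sigma,\tau,\beta,m,n$. Two steps of the proof given there fail. It assumes that the coupled runs take the same branch. It also treats $\cO$ as Lipschitz once the singular values are separated from one another, although the smallest may still approach zero. Theorems~\ref{th:switch} and~\ref{th:weak}, respectively, show that neither step can be repaired.
\end{remark}

\section{Conclusion}
We determined the worst-case generalization error of mixed Muon optimizers at step size $1/T$. A switch costs $1/\sqrt N$, and weak singular values cost their average charge divided by $\sqrt N$. For large $N$, the gap test improves on Muon by a factor of order $n$, because it admits at most one weak singular value. We do not claim that the exponential factor in~\eqref{eq:main} is sharp. Our hard problems are nonconvex, depend on $N$ and $T$, and use exact arithmetic, so they do not contradict the experiments in~\cite{mimuon}.

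\appendix
\section{Generalization Analysis}
We first set up a calculus of penalized widths. We then split $\cO$ into a Lipschitz part and a weak part, and apply the calculus by induction over the iterations.

\subsection{Penalized Width}
Let $\Omega$ be a finite set, let $X$ map $\Omega$ to a Euclidean space, and let $\alpha:\Omega\to\R_+$. We write
\[
X\preceq\alpha\quad\text{if}\quad\E\max_{\omega\in\Omega}\big[\langle Z,X(\omega)\rangle-\alpha(\omega)\big]\leq0.
\]
A constant map satisfies $X\preceq0$, and increasing $\alpha$ preserves the relation.

\begin{lemma}\label{lem:calc}
(a) If $X\preceq\alpha$, $X'\preceq\alpha'$ and $a,a'\geq0$ are constants, then $aX+a'X'\preceq a\alpha+a'\alpha'$.

(b) If $X\preceq\alpha$ and $\Psi$ is a $\Lambda$-Lipschitz map between Euclidean spaces, then $\Psi(X)\preceq\Lambda\alpha$.

(c) Let $X^0,X^1\preceq\alpha$ and $\|X^0\|,\|X^1\|\leq\Gamma$ on $\Omega$. If $Y(\omega)\in\{X^0(\omega),X^1(\omega)\}$ for all $\omega$, then $Y\preceq\alpha+\Gamma$.
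\end{lemma}
\begin{proof}
Part (a) is subadditivity of the maximum. For (b), apply Lemma~\ref{lem:tools}(a) to the processes $\langle Z',\Psi(X)\rangle-\Lambda\alpha$ and $\Lambda(\langle Z,X\rangle-\alpha)$, where $Z'$ is standard Gaussian in the target space. For (c), the variables $V_k=\max_\omega[\langle Z,X^k\rangle-\alpha]$ are $\Gamma$-Lipschitz in $Z$ and have nonpositive means. By Lemma~\ref{lem:tools}(b),
\[
\E\max(V_0,V_1)\leq\sum_{k=0}^1\E(V_k-\E V_k)_+=\frac12\sum_{k=0}^1\E|V_k-\E V_k|\leq\Gamma.\qedhere
\]
\end{proof}

\subsection{The Weak Part of Orthogonalization}
We recall a standard fact. Let $A,A'$ be symmetric with orthonormal eigenpairs $(a_i,x_i)$ and $(a'_j,x'_j)$. Then
\[
\|\phi(A)-\phi(A')\|^2=\sum_{i,j}\big(\phi(a_i)-\phi(a'_j)\big)^2\langle x_i,x'_j\rangle^2,
\]
so $A\mapsto\phi(A)$ inherits the Lipschitz constant of $\phi$. We apply this to the dilation $\big(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\big)$. For odd $\phi$, it shows that $M\mapsto U\phi(\Sigma)V^\top$ inherits the same constant.

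Let $\varphi(s)=(1-|s|/\tau)_+$ and write
\[
\cO(M)=H(M)+R(M),\qquad H(M)=U\big(I-\varphi(\Sigma)^2\big)V^\top,\qquad R(M)=U\varphi(\Sigma)^2V^\top.
\]
Then $H$ is $(2/\tau)$-Lipschitz, $H(0)=0$, and $\|R(M)\|\leq\sqrt{q(M)}$. Define also
\[
P(M)=\varphi\big((MM^\top)^{1/2}\big),\qquad P'(M)=\varphi\big((M^\top M)^{1/2}\big).
\]
These matrices have spectral norm at most one, and ranks $m-\ell(M)$ and $n-\ell(M)$. They are the diagonal blocks of the even function $\varphi$ applied to the dilation. Hence
\begin{equation}\label{eq:P}
\|P(M)-P(\tilde M)\|+\|P'(M)-P'(\tilde M)\|\leq\frac2\tau\|M-\tilde M\|.
\end{equation}

\begin{lemma}\label{lem:width}
Let $\cK$ be a finite nonempty set of matrices, all with $q(M)=q\geq1$ and $m-\ell(M)=\nu$. Then
\[
w(R(\cK))\leq C_0\big(w(\cK)/\tau+q\sqrt\nu\big)
\]
for an absolute constant $C_0$.
\end{lemma}
\begin{proof}
Although $R$ is discontinuous, its values lie in small sets that vary in a Lipschitz way. For $M\in\cK$ put
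\[
\cR(M)=\big\{P(M)XY^\top P'(M):\ X\in\R^{m\times q},\ Y\in\R^{n\times q},\ \|X\|_2,\|Y\|_2\leq1\big\}.
\]
This set contains $0$. It also contains $R(M)$, by taking the weak singular vectors as the columns of $X$ and $Y$. Keeping $X,Y$ fixed and using~\eqref{eq:P}, each point of $\cR(M)$ is within $2\|M-\tilde M\|/\tau$ of $\cR(\tilde M)$.

The pairs $(P(M)X,P'(M)Y)$ lie in a ball of radius $\sqrt{2q}$ in a subspace of dimension at most $2\nu q$. The product map is $\sqrt2$-Lipschitz on these pairs. By the volume bound, $\cR(M)$ contains an $\varepsilon$-net of size at most $(1+4\sqrt q/\varepsilon)^{2\nu q}$. Also, $\{0\}$ is a $\sqrt q$-net. Since $\min\{1,4/(y-1)\}\leq5/y$ for $y>1$, there is a net $\cR_k(M)\subseteq\cR(M)$ with at most $2^{2^k}$ points and radius
\[
e_k=5\sqrt q\;2^{-2^k/(2\nu q)}.
\]
Splitting the sum at $2^k=2\nu q$ gives $\sum_k2^{k/2}e_k\leq Cq\sqrt\nu$.

Choose sets $\cK_k$ that are optimal within a factor of two in Lemma~\ref{lem:tools}(c). Let
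\[
\cT=\bigcup_{M\in\cK}\cR(M),\qquad\cT_0=\{0\},\qquad\cT_{k+1}=\bigcup_{M\in\cK_k}\cR_k(M).
\]
Then $|\cT_{k+1}|\leq2^{2^{k+1}}$. For $M\in\cK$ and $x\in\cR(M)$,
\[
\sum_{k\geq0}2^{k/2}\dist(x,\cT_k)\leq\sqrt q+\sum_{k\geq0}2^{(k+1)/2}\Big(\frac2\tau\dist(M,\cK_k)+e_k\Big)\leq C\Big(\frac{w(\cK)}\tau+q\sqrt\nu\Big).
\]
Applying Lemma~\ref{lem:tools}(c) to $\cT\supseteq R(\cK)$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:weakpart}
If $M\preceq\mu$ and $u:\Omega\to\{0,1\}$, then $uR(M)\preceq C\big(1+\mu/\tau+u\,d(M)\big)$.
\end{lemma}
\begin{proof}
For integers $q,\nu\geq1$ and $j\geq0$, consider the cell of those $\omega$ with
\[
u=1,\qquad q(M)=q,\qquad m-\ell(M)=\nu,\qquad\lceil\mu/\tau\rceil=j.
\]
Outside these cells $uR(M)=0$. On a nonempty cell $\mu\leq j\tau$, so its image $\cK$ under $M$ has $w(\cK)\leq j\tau$. Put $x=j+q\sqrt\nu$, and let $V$ be the maximum of $\langle Z,R(M)\rangle$ over the cell. Lemma~\ref{lem:width} gives $\E V\leq C_0x$. Since $V$ is $\sqrt q$-Lipschitz in $Z$,
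\[
\E\big(V-(C_0+1)x\big)_+\leq\int_x^\infty e^{-s^2/(2q)}\,ds\leq\sqrt{2\pi q}\,e^{-x^2/(2q)}\leq\sqrt{2\pi q}\,e^{-j-q\nu/2}.
\]
The sum of these bounds over all $q,\nu,j$ is an absolute constant $C_1$. On each cell $x\leq1+\mu/\tau+u\,d(M)$. Therefore
\[
uR(M)\preceq(C_0+1)\big(1+\mu/\tau+u\,d(M)\big)+C_1.\qedhere
\]
\end{proof}

\subsection{Proofs of the Upper Bounds}
\noindent\textbf{Restatement of Theorem~\ref{th:up}.} \emph{Every switching rule satisfies~\eqref{eq:main}, with the stated refinements for Muon and practical MiMuon.}

\begin{proof}
Draw $2N$ independent examples $\xi_i^{+},\xi_i^{-}$ and independent uniform signs $\epsilon_i$. Train on $(\xi_i^{\epsilon_i})_{i\leq N}$, which has the law of $S$. Condition on the $2N$ examples, the indices $i_1,\dots,i_T$ and the seed.

Let $\Omega=\{\pm1\}^N\times\{0,1\}^T$. Each $\omega=(\epsilon,u)$ specifies a dataset and a sequence of branches, whether or not the rule would choose them. This makes $W_t,M_t,D_t$ functions on $\Omega$. We prove by induction that $W_t\preceq\alpha_t$, where $\alpha_0=0$ and
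\begin{equation}\label{eq:rec}
\alpha_t=(1+C\eta\Lambda L)\alpha_{t-1}+C\eta\big(1+\Lambda G+u_td(M_t)\big).
\end{equation}

The penalties increase with $t$, so the induction hypothesis gives $W_s\preceq\alpha_{t-1}$ for all $s<t$. By Lemma~\ref{lem:calc}(b), both maps $\nabla f(W_s;\xi_i^\pm)$ are $\preceq L\alpha_{t-1}$. Their norms are at most $G$, so Lemma~\ref{lem:calc}(c) gives
\[
\nabla f(W_s;\xi_i^{\epsilon_i})\preceq\mu:=L\alpha_{t-1}+G.
\]
The momentum is a combination of these maps with fixed nonnegative weights of sum at most one. Thus $M_t\preceq\mu$ and $\|M_t\|\leq G$. Now write
\[
D_t=\big[u_tH(M_t)+(1-u_t)M_t\big]+u_tR(M_t).
\]
By Lemma~\ref{lem:calc}(b,c), the bracket is $\preceq\Lambda\mu+\Lambda G$. Lemma~\ref{lem:weakpart} bounds the last term, so
\[
D_t\preceq C\big(1+\Lambda\mu+u_td(M_t)\big).
\]
Since $0\leq1-\eta\lambda\leq1$, Lemma~\ref{lem:calc}(a) completes the induction.

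Next let $\mathcal I=\{i_1,\dots,i_T\}$, so that $|\mathcal I|\leq\bar N$, and define
\[
Y(\omega)=\big(f(W_T(\omega);\xi_i^-)-f(W_T(\omega);\xi_i^+)\big)_{i\in\mathcal I}.
\]
By Assumption~\ref{as:3}, each coordinate is a $\sigma$-Lipschitz function of $W_T$. Hence $\pm Y\preceq\sigma\sqrt{\bar N}\alpha_T$. Realize the standard Gaussian vector in $\R^{\mathcal I}$ so that its signs are the $\epsilon_i$. Then $\E[Z_i\mid\epsilon]=\sqrt{2/\pi}\,\epsilon_i$, and Jensen's inequality gives
\begin{equation}\label{eq:sym}
\E_\epsilon\max_{\omega\in\Omega}\Big[\pm\sqrt{2/\pi}\sum_{i\in\mathcal I}\epsilon_iY_i(\omega)-\sigma\sqrt{\bar N}\,\alpha_T(\omega)\Big]\leq0.
\end{equation}

Let $\omega_\epsilon$ consist of the signs $\epsilon$ and the branches that the rule actually chooses. Before conditioning, each $\xi_i^{-\epsilon_i}$ is an independent test example. For $i\notin\mathcal I$ the output does not depend on $\epsilon_i$, so that index contributes zero. Therefore
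\[
\gen=\frac1N\E\sum_{i\in\mathcal I}\epsilon_iY_i(\omega_\epsilon).
\]
Bounding the maximum in~\eqref{eq:sym} from below by its value at $\omega_\epsilon$, and removing the conditioning, we obtain
\[
|\gen|\leq\sqrt{\pi/2}\;\sigma\frac{\sqrt{\bar N}}N\,\E\alpha_T(\omega_\epsilon).
\]
Unrolling~\eqref{eq:rec} proves~\eqref{eq:main}.

For Muon, restrict $\Omega$ to $u\equiv1$. The bracket is then $H(M_t)$, so $\Lambda=2/\tau$ suffices. For practical MiMuon, replace $R$ by zero and $H$ by
\[
H_p(M)=U\,p\big(\Sigma/\max(\|M\|,\tau)\big)V^\top.
\]
This map agrees with the Newton--Schulz step whenever the test accepts. The matrix $M/\max(\|M\|,\tau)$ is the projection of $M/\tau$ onto the unit ball. Hence $H_p$ is $(\Lambda_p/\tau)$-Lipschitz with $H_p(0)=0$, and the same proof applies.
\end{proof}

\noindent\textbf{Restatement of Theorem~\ref{th:rand}.} \emph{Both algorithms with random thresholds satisfy~\eqref{eq:rand}.}

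\begin{proof}
Both algorithms set $D_t=\Psi(M_t)$ if $g(M_t)\geq\tau_t$, and $D_t=M_t$ otherwise. Here $\Psi$ is $H_p$ or $H$, and $g$ is the Frobenius norm or the $n$th singular value. In both cases $g$ is $1$-Lipschitz.

Run the algorithm on two samples that differ in one example, with the same indices and thresholds. Given $M_t,M'_t$, the branches differ with probability at most $\|M_t-M'_t\|/\tau$. All directions have norm at most $\Lambda G$, so
\[
\E\|D_t-D'_t\|\leq\Lambda'\,\E\|M_t-M'_t\|,\qquad\Lambda'=\Lambda(1+2G/\tau).
\]
Let $\delta_t=\max_{s\leq t}\E\|W_s-W'_s\|$. Expanding the momentum gives $\E\|M_t-M'_t\|\leq L\delta_{t-1}+\sigma/N$. Therefore
\[
\delta_t\leq\delta_{t-1}+\eta\Lambda'\Big(L\delta_{t-1}+\frac\sigma N\Big),\qquad\text{and so}\qquad\delta_T\leq\frac\sigma{LN}\big(e^{\Lambda'L\eta T}-1\big).
\]
The expected loss on any fixed example changes by at most $G$ times this bound. Such a uniform stability bound also bounds $|\gen|$~\cite[Theorem 2.2]{hardt}. The same argument applies to SGDM with $\Lambda'=1$.
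\end{proof}

\section{Lower Bound Analysis}
Both lower bounds come from one construction. It holds the momentum next to a discontinuity of the update, where tiny gradients decide the direction of a full step. These steps record $K$ examples in the iterate. The iterate then travels to a region where the recorded examples have unusually small loss.

\subsection{Two Discontinuities}
Write the update as $D_t=\Phi(M_t)$. Each of the following cases specifies a matrix $B$, a subspace $\cE$, a set $\cA$ of directions, a control $E(A)\in\cE$ for every $A\in\cA$, and a sign $\varsigma$.

\paragraph{Case I (Theorem~\ref{th:weak}).}
Let $B=2\tau I_\ell$ and $\varsigma=1$. Let $\cE$ consist of the matrices supported on rows $\ell+1,\dots,m$ and columns $\ell+1,\dots,\ell+q$. Let $\cA$ consist of the matrices $A=I_\ell+Q$, where $Q\in\cE$ and these $q$ columns of $Q$ are orthonormal. Put $E(A)=Q$.

\paragraph{Case II (Theorem~\ref{th:switch}).}
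For the three parts of the theorem, take
\[
\begin{array}{lll}
\text{(a)}&B=\tau\diag(b_1,b_2),&A_0=\diag(p(b_1),p(b_2)),\\
\text{(b)}&B=\diag(2\tau,\tau),&A_0=I_2,\\
\text{(c)}&B=\diag(G/4,\tau),&A_0=I_2.
\end{array}
\]
In (a), choose $b_1,b_2>0$ with $b_1^2+b_2^2=1$ and $p(b_1)/b_1\neq p(b_2)/b_2$. Any sufficiently small $b_2$ works, because $p'(0)>p(1)$. In each part $A_0$ and $B$ are linearly independent, and
\[
\Phi(sB)=sB\quad(0<s<1),\qquad\Phi(sB)=A_0\quad(s>1).
\]
Put $A_1=B$, $\cA=\{A_0,A_1\}$, $\cE=\R B$, $E(A_0)=B$, $E(A_1)=-B$ and $\varsigma=-1$.

\medskip
In both cases $\|B\|\leq G/2$, and the following properties hold.
\begin{itemize}
\item[(P1)] For $A\in\cA$, we have $\Phi(B+sE')\to A$ as $s\downarrow0$ and $E'\to E(A)$ within $\cE$. In Case I the test accepts this matrix, and $\Phi(B+sE')=I_\ell+\cO(E')$. The map $\cO$ is continuous on matrices of fixed rank.
\item[(P2)] Some linear functional $\chi$ equals $1$ on $\cA$. In Case I take $\langle I_\ell,\cdot\rangle/\ell$. In Case II use linear independence.
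\item[(P3)] For $\beta\leq s<1$, the matrix $\Phi(sB)$ is a positive multiple of $B$. These matrices and all members of $\cA$ have inner product at least $v$ with $B/\|B\|$, where $v>0$ depends only on $\beta,\tau,p$.
\end{itemize}

\subsection{Steering the Iterates}
Fix targets $A_0,\dots,A_J\in\cA$ with $J\geq1$. In Case II these are the two matrices above. Suppose that
\begin{equation}\label{eq:sep}
\operatorname{diam}\cA\leq\Delta,\qquad\dist(A_j,\R_+A_i)\geq\rho>0\quad(j\geq1,\ i\neq j).
\end{equation}
In particular $\rho\leq\Delta$, and $\|A_j\|\geq\rho$ for $j\geq1$. Put $h=\min\{\sigma,\tau,\rho,L\rho\}$ and $t_0=\lfloor T/2\rfloor$.

Examples are uniform on $\{\pm1\}^J$, with the convention $\xi(0)=0$. Given an integer $K$, let $\hat\jmath$ be the smallest $j\in\{0,\dots,J\}$ that maximizes $\sum_{k=1}^K\xi_{i_{t_0+k}}(j)$.

\begin{lemma}\label{lem:steer}
Let $1\leq K\leq T\rho/(80\Delta)$, and let $T$ be sufficiently large in terms of $G,L,\beta,v$ and a lower bound on $h$. There is an admissible loss for which every run satisfies
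\[
F(W_T)-F_S(W_T)=\frac{c_0\rho h}N\sum_{i=1}^N\xi_i(\hat\jmath),
\]
where $c_0>0$ is an absolute constant.
\end{lemma}
\begin{proof}
Fix a smooth even function $\theta$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $\R_+$. Let $X$ be the iterate at time $t_0$ for the linear loss $\langle B,W\rangle$.

\emph{Target functions.} Put $r=\rho/20$, $\hat A_j=A_j/\|A_j\|$ and $Y_j=X-\eta(T-t_0)A_j$. For $j\geq1$, write $W-Y_j=x\hat A_j+y$ with $y\perp A_j$, and set
\[
\psi_j(W)=\theta(x/r)\,\theta(\|y\|/r).
\]
This function vanishes outside the ball of radius $3r$ about $Y_j$. Its gradient has norm at most $C/r$, and its Hessian has operator norm at most $C/r^2$.

Since $\eta(T-t_0)\geq1/2$, condition~\eqref{eq:sep} places $Y_j$ at distance at least $10r$ from every ray $X-\R_+A_i$ with $i\neq j$. The same holds for the ray $X+\R_+B$, because $\langle A_j,B\rangle>0$. In particular, the $\psi_j$ have disjoint supports.

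\emph{Control functions.} The function
\[
\phi_{P,\delta,E}(W)=\langle E,W-P\rangle\,\theta(\|W-P\|/\delta)
\]
has gradient $E$ within distance $\delta$ of $P$, and vanishes beyond distance $2\delta$. Its gradient and Hessian are bounded by $C\|E\|$ and $C\|E\|/\delta$. To remove the effect of the initialization $M_0=0$, define
\[
b=\phi_{X,\,\eta v/4,\,E_0},\qquad E_0=(1-\beta)^{t_0+1}B/\beta.
\]

Choose a family $(A^z)_{z\in\{\pm1\}^J}$ in $\cA$ that is linearly independent over $\mathbb Q$. In Case II use the two members of $\cA$. In Case I such a family exists because $m-\ell\geq2$ makes $\cA$ uncountable.

A \emph{node of level $k$}, for $0\leq k\leq K$, is a point $P=X-\eta\sum_{s=1}^kA^{z_s}$. By independence over $\mathbb Q$, a node determines the multiset $\{z_1,\dots,z_k\}$. A node $P$ of level $K$ therefore determines the maximizer $\hat\jmath(P)$ for that multiset.

There are finitely many nodes. Choose $\delta>0$ so that their balls of radius $3\delta$ are disjoint, $3\delta<\eta v$, and $3\delta\|\chi\|<\eta$. For $\varepsilon>0$, let $g_\varepsilon(\cdot;\xi)=\sum_P\phi_{P,\delta,E_P(\xi)}$, where
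\[
E_P(\xi)=\begin{cases}\beta^{-1}\varepsilon^{K+1-k}E(A^\xi)&\text{if $P$ has level $k<K$,}\\ \beta^{-1}\varepsilon\,E(A_{\hat\jmath(P)})&\text{if $P$ has level $K$.}\end{cases}
\]

\emph{The loss.} With $a=c_0\rho h$, define
\[
f(W;\xi)=\langle B,W\rangle-a\sum_{j=1}^J\big(\xi(j)+\varsigma\big)\psi_j(W)+b(W)+g_\varepsilon(W;\xi).
\]
Choose $c_0$ so small that the second term has gradient at most $h/100$ and Hessian at most $L/2$. The first two derivatives of $b$ are at most $C(1-\beta)^{T/2}G\max(1,T/v)/\beta$. Those of $g_\varepsilon$ tend to zero with $\varepsilon$. Taking $T$ large and then $\varepsilon$ small, we obtain
\begin{equation}\label{eq:near}
\|\nabla f(W;\xi)-B\|\leq h/10,\qquad\|\nabla^2f(W;\xi)\|_{\rm op}\leq L.
\end{equation}
Thus Assumptions~\ref{as:1}--\ref{as:3} hold.

To make the loss nonnegative, replace its first term by $\zeta(\langle B,W\rangle)$ and add a constant. Take $\zeta$ bounded below, with $0\leq\zeta'\leq1$ and $|\zeta''|$ sufficiently small, and equal to the identity on all values attained for $\|W\|\leq\max(G,\sqrt n,\Lambda_p)+1$. This changes no iterate and no generalization gap.

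We now follow the run. Limits are taken as $\varepsilon\downarrow0$ with everything else fixed. They are uniform over the finitely many sequences of examples.

\emph{Phase 1: approach.} By (P3), the iterates of the linear loss before time $t_0$ lie on $X+\R_+B$, at distance at least $\eta v$ from $X$. Every node satisfies $\langle P-X,B\rangle\leq0$. These iterates therefore avoid the supports of $b$, $g_\varepsilon$ and all $\psi_j$. So the run on $f$ has
\[
W_{t_0}=X,\qquad M_{t_0}=\big(1-(1-\beta)^{t_0}\big)B.
\]

\emph{Phase 2: recording.} Write $z_k=\xi_{i_{t_0+k}}$. Put $A_{(k)}=A^{z_{k+1}}$ for $k<K$, and $A_{(K)}=A_{\hat\jmath}$. We claim that for $0\leq k\leq K$,
\begin{equation}\label{eq:record}
W_{t_0+k}=X-\eta\sum_{s=1}^kA^{z_s}+o(1),\qquad M_{t_0+k+1}=B+\varepsilon^{K+1-k}\big(E(A_{(k)})+O(\varepsilon)\big),
\end{equation}
where the $O(\varepsilon)$ term lies in $\cE$. For $k=0$ this holds because $(1-\beta)M_{t_0}+\beta(B+E_0)=B$.

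Suppose the claim holds for $k-1$. Then (P1) gives the first identity for $k$. By (P3), this iterate is outside the support of $b$. It lies within $\eta K\Delta+o(1)\leq r/4+o(1)$ of $X-\eta kA_0$, so it avoids every $\psi_j$. Its gradient is therefore $B+E_P(z_{k+1})$, where $P$ is the nearby node. The previous deviation of the momentum from $B$ carries one more factor of $\varepsilon$. This gives the second identity.

\emph{Phase 3: travel.} Let $j=\hat\jmath$ and $t_1=t_0+K+1\leq T$. We show by induction that for $t_1\leq t\leq T$,
\begin{equation}\label{eq:travel}
M_t=B+\varepsilon(1-\beta)^{t-t_1}E'+\varsigma h_t\hat A_j,\qquad0\leq h_t\leq h/100,
\end{equation}
where $E'=E(A_j)+O(\varepsilon)\in\cE$ does not depend on $t$, and $h_t=0$ if $j=0$. At $t=t_1$ this is~\eqref{eq:record}, with $h_{t_1}=0$. Identity~\eqref{eq:travel} determines the step as follows.
\begin{itemize}
\item In Case I, the leading block has $\ell$ equal singular values in $[2\tau,3\tau]$. The other block is $s(E(A_j)+O(\varepsilon))$ with $0<s\leq\varepsilon+\tau/100$. The test accepts, and $D_t=A_j+o(1)$.
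\item In Case II with $j=0$, we have $M_t=sB$ with $s>1$, so $D_t=A_0$.
\item In Case II with $j=1$, we have $M_t=sB$ with $s<1$ and $s=1-h_t/\|B\|+o(1)\geq0.99+o(1)$. So $D_t=sB$.
\end{itemize}
In each case $\|D_t-A_j\|\leq h/100+o(1)\leq r/5+o(1)$. Adding the displacement from Phase 2, we get
\begin{equation}\label{eq:tube}
\big\|W_t-\big(X-\eta(t-t_0)A_j\big)\big\|\leq r/4+r/5+o(1)<r.
\end{equation}

Each of these steps also has $\chi(D_t)>0$ and $\langle D_t,B\rangle>0$. At time $t_1$ we have $\chi(X-W_{t_1})=\eta(K+1)+o(1)$, whereas $\chi(X-W)\leq\eta(K+2/3)$ on the support of $g_\varepsilon$. Hence the run never returns to that support. The condition $\langle D_t,B\rangle>0$ likewise keeps it outside the support of $b$.

By~\eqref{eq:tube}, $W_t$ avoids every $\psi_i$ with $i\neq j$. If $j\geq1$, its coordinates about $Y_j$ satisfy $x\geq-r$ and $\|y\|\leq r$. Thus $\nabla\psi_j(W_t)$ is a nonpositive multiple of $\hat A_j$. Since $\xi(j)+\varsigma\in\{0,2\varsigma\}$, we obtain
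\[
\nabla f(W_t;\xi)=B+\varsigma h'\hat A_j\quad\text{with }0\leq h'\leq h/100.
\]
If $j=0$, the gradient is $B$. Substituting into the momentum recursion proves~\eqref{eq:travel} for $t+1$.

Finally, \eqref{eq:tube} gives $\|W_T-Y_j\|<r$, so $\psi_j(W_T)=1$ if $j\geq1$. Hence $f(W_T;\xi)$ equals $-a\xi(j)$ plus a term independent of $\xi$. Since $\xi(j)$ has mean zero under $\mathcal D$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:select}
There are absolute constants $c_1,c_2>0$ such that, if $\log(J+1)\leq K\leq c_1N$, then
\[
\E\sum_{i=1}^N\xi_i(\hat\jmath)\geq c_2\sqrt{K\log(J+1)}.
\]
\end{lemma}
\begin{proof}
Let $w_i$ count the occurrences of $i$ among the $K$ recorded indices. Given these indices, an example with $w_i=0$ is independent of $\hat\jmath$ and contributes zero. For the other examples, $1=w_i-(w_i-1)_+$. Therefore
\begin{equation}\label{eq:split}
\E\sum_i\xi_i(\hat\jmath)\geq\E\max_{0\leq j\leq J}\sum_iw_i\xi_i(j)-\E\max_{0\leq j\leq J}\sum_i(w_i-1)_+\xi_i(j).
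\end{equation}

For the first term, attach an independent uniform vector $\epsilon_k\in\{\pm1\}^J$ to each of the $K$ draws. For each recorded index $i$, choose one of its draws $k(i)$ uniformly. Then $\sum_iw_i\epsilon_{k(i)}$ has the law of $\sum_iw_i\xi_i$, and its mean over these choices is $\sum_k\epsilon_k$. By Jensen's inequality, the first term is at least $\E\max(0,V_1,\dots,V_J)$, where the $V_j$ are independent sums of $K$ uniform signs.

The standard lower bound for binomial tails (see~\cite{ms}) states that $\Pr(V_1\geq c_3\sqrt{Kx})\geq c_3e^{-x}$ for $0\leq x\leq K$, with $c_3>0$ absolute. Taking $x=\log(J+1)$ shows that the first term is at least $c_3(1-e^{-c_3/2})\sqrt{K\log(J+1)}$.

For the second term, $\E\sum_i(w_i-1)_+^2\leq\E\sum_iw_i(w_i-1)\leq K^2/N$. The sub-Gaussian maximal inequality bounds this term by
\[
\sqrt{2\log(J+1)K^2/N}\leq\sqrt{2c_1K\log(J+1)}.
\]
Choosing $c_1$ small in~\eqref{eq:split} proves the claim.
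\end{proof}

\subsection{Proofs of the Lower Bounds}
\noindent\textbf{Restatement of Theorem~\ref{th:weak}.} \emph{In Case I, some admissible problem satisfies~\eqref{eq:weak}.}

\begin{proof}
Put $\nu=m-\ell\geq q$. We first derive the usual packing bound for $\nu\times q$ matrices with orthonormal columns. Let $Z$ be a standard Gaussian $\nu\times q$ matrix with singular values $s_i$, and let $Q=\cO(Z)$. By rotational invariance, $\E[Z\mid Q]=a_0Q$ with $a_0=\E\sum_is_i/q$. We have
\[
\E\sum_is_i^2=\nu q,\qquad\E\sum_is_i^4=\nu q(\nu+q+1)\leq3\nu^2q,
\]
so H\"older's inequality gives $a_0^2\geq\nu/3$.

For a fixed $Q_0$ with orthonormal columns, Jensen's inequality gives $\E e^{xa_0\langle Q,Q_0\rangle}\leq e^{x^2q/2}$. Taking $x=a_0/2$, we obtain
\[
\Pr\big(\|Q-Q_0\|<\sqrt q\big)=\Pr\big(\langle Q,Q_0\rangle>q/2\big)\leq e^{-\nu q/24}.
\]
Hence a maximal $\sqrt q$-separated subset of $\cA$ has at least $e^{\nu q/24}$ members.

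Let $K=\lfloor\min\{c_1N,T/320\}\rfloor$, and take
\[
J+1=\big\lceil\exp\big(\min\{\nu q,K\}/24\big)\big\rceil\geq2
\]
of these members as targets. For $\bar N\geq N_0$ we have $K\geq1$, and so $\log(J+1)\leq K$. All targets have the same norm, which gives $\|A_j-A_i\|\leq2\|A_j-sA_i\|$ for $s\geq0$. Thus~\eqref{eq:sep} holds with $\rho=\sqrt q/2$ and $\Delta=2\sqrt q$. Moreover, $h\geq\min\{\sigma,\tau,1/2,L/2\}$. Lemmas~\ref{lem:steer} and~\ref{lem:select} give
\[
\gen\geq\frac{c\sqrt q}N\sqrt{K\min\{\nu q,K\}}.
\]
Since $K$ is at least an absolute constant times $\bar N$, this proves~\eqref{eq:weak}.
\end{proof}

\noindent\textbf{Restatement of Theorem~\ref{th:switch}.} \emph{In Case II, some admissible problem has $\gen\geq c\sqrt{\bar N}/N$, with an extra factor $G$ in part (c). In part (b), Muon has error zero and SGDM has error $O(1/N)$ on the same problem.}

\begin{proof}
Take $J=1$ and $K=\lfloor\min\{c_1N,T\rho/(80\Delta)\}\rfloor$. Lemmas~\ref{lem:steer} and~\ref{lem:select} give
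\[
\gen\geq c_0c_2\,\rho h\sqrt{K\log2}\,/N.
\]
In (a) and (b), take $\rho=\dist(B,\R A_0)>0$ and $\Delta=\|B-A_0\|$. These depend only on $\tau$ and $p$. In (c),
\[
\dist(B,\R A_0)=\frac{G/4-\tau}{\sqrt2}\geq\frac G{12},\qquad\|B-A_0\|\leq G,
\]
so take $\rho=G/12\geq2/3$ and $\Delta=G$. In all three parts $h\geq c$ and $K\geq c\bar N$, which proves the lower bounds.

It remains to run Muon and SGDM on the problem in (b). All centers and directions in its construction lie in the plane of matrices $\diag(x_1,x_2)$. At points of this plane, the gradients lie in the plane as well. By~\eqref{eq:near}, their two diagonal entries are positive. Thus Muon has $\cO(M_t)=I_2$ at every step. Its output $-I_2$ does not depend on the sample, so $\gen=0$. The bound for SGDM was obtained in the proof of Theorem~\ref{th:rand}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For practical MiMuon, combine Theorems~\ref{th:up} and~\ref{th:switch}(a). For the other lower bounds, apply Theorem~\ref{th:weak} with $\ell=1$. Take $q=1$ for the gap test, and $q=n-1$ for Muon and the norm test.

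Theorem~\ref{th:up}, with $u_td(M_t)\leq\sqrt m$ or $u_td(M_t)\leq n\sqrt m$, gives the second term in each minimum. For the first term, $F-F_S$ is $\sigma$-Lipschitz and has mean zero at $W_0=0$, so $|\gen|\leq\sigma\E\|W_T\|$. Under the gap test, $\|D_t\|\leq\Lambda G+1$. Under any rule, $\|D_t\|\leq\max(G,\sqrt n)$. Since $\eta T=1$, the same bounds hold for $\|W_T\|$.
\end{proof}

\end{document}
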